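# SIZE-CONSTRAINED CHOICE IN POLYNOMIAL TIME: BEYOND ONE HALF FOR CONCORDANCE RELATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Alfandari's choice rule selects at most $p$ alternatives that absorb the others with the highest possible credibility, or score. It is computed through three NP-hard location problems.

We give a polynomial-time counterpart of this process for concordance relations with any number of weighted criteria, without thresholds or vetoes. It respects the size bound exactly and attains at least $0.51$ times the optimal score. Earlier results yield the ratio $1/2-\varepsilon$. We also show that a ratio above $2/3$ is NP-hard to attain with four criteria.

The main tool rounds a fractional cover of level $\lambda$ to a cover of level $(4\lambda-2)/3-\varepsilon$, multiplying its size by a factor that depends only on $\varepsilon$. For $\lambda=1$, the constant $2/3$ in this rounding is best possible.

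**Key-Words:** Approximation algorithms, Concordance, Location, Multiple Criteria Decision Aid, Set Covering

**JEL Classification:** C44

## 1 Introduction

Consider a Multiple Criteria Decision Making problem with a set $X$ of $n$ alternatives and finitely many criteria $g_c$, whose positive weights $w_c$ add up to one. Outranking methods [14] first compute a credibility $R(a,b)$ for the claim that $a$ is no worse than $b$, and then draw a recommendation from $R$. The basic construction is the *concordance relation*, in which $R(a,b)$ is the total weight of the criteria with $g_c(a)\ge g_c(b)$.

When at most $p$ alternatives can be kept, Alfandari [1] proposed to maximize

$$score(A)=\min_{b\in X}\max_{a\in A}R(a,b)\qquad\text{subject to } |A|\le p. \tag{1}$$

Write $\sigma(p)$ for the optimum. The rule $C_p$ breaks ties first by smallest size, and then by largest total absorption of the rejected alternatives. The central result of [1], its Proposition 3, computes $C_p$ by solving a $p$-center problem, a Set Covering problem and a $p$-median problem in turn. All three are NP-hard, and the result does not say what can be guaranteed in polynomial time when $p$ is part of the input.

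Some restriction on $R$ is needed for any such guarantee. For 0-1 relations, deciding whether $\sigma(p)>0$ is the dominating set problem, and every reflexive valued relation can arise once vetoes are allowed [6].

Two lines of work apply to concordance relations. The first comes from location theory. Since $1-R$ obeys the directed triangle inequality, one may use the asymmetric $p$-center algorithms of Panigrahy and Vishwanathan [13] and Archer [3]. The latter gives a score of $1-O(\log^*p)(1-\sigma(p))$. This is strong when $\sigma(p)$ is extremely close to 1, but becomes void as $p$ grows with $\sigma(p)<1$ fixed. For general asymmetric distances the $\log^*$ factor is unavoidable under a standard complexity assumption [10].

The second comes from social choice, where criteria are voters. Charikar, Ramakrishnan and Wang [8] and Bourneuf, Charbit and Thomassé [5] proved that some set of $O(\varepsilon^{-2})$ alternatives always has score at least $1/2-\varepsilon$. This order of size is optimal [9]. Enumerating small sets therefore approximates $\sigma(p)$ within $1/2-\varepsilon$. To our knowledge, no better ratio valid for all $p$ was available.

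Our main result, Proposition 6, passes one half. For every concordance relation and every $p$, a deterministic polynomial algorithm finds a set $A$ with

$$|A|\le p,\qquad score(A)\ \ge\ \max\Big\{0.51\,\sigma(p),\ \ \frac23-\frac{25}{3}\big(1-\sigma(p)\big)-\frac1{5000}\Big\}. \tag{2}$$

The proposition also gives guarantees for the covering and median steps of [1]. The algorithm reads only the matrix $R$. Its running time has very large constants and exponent, so the contribution is theoretical.

Section 2 fixes the notation and proves an inequality on paths of three comparisons. Section 3 turns this inequality into a rounding procedure and then into the choice algorithm. Section 4 shows how far such guarantees can go, and Section 5 lists what remains open.

## 2 Concordance relations and fractional covers

Following [1], for $A,B\subseteq X$ we put

$$R(A,b)=\max_{a\in A}R(a,b),\qquad R(A,B)=\min_{b\in B}R(A,b),\qquad \Sigma_R(A)=\sum_{b\notin A}R(A,b),$$

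with $R(\emptyset,b)=0$. For a probability distribution $\kappa$ on $X$, let $R(\kappa,b)=\sum_a\kappa(a)R(a,b)$. For $y:X\to\mathbb R_+$, let $y(A)=\sum_{a\in A}y(a)$. Inequalities between functions on $X$ are pointwise. All numerical inputs are rational.

**Definition 1.** Let $\lambda\in[0,1]$. Among the nonempty sets of score at least $\lambda$, consider those of smallest size. One that maximizes $\Sigma_R$ is called *$\lambda$-optimal*.

The rule $C_p$ thus returns a $\sigma(p)$-optimal set. Step 1 of the process of [1] finds $\lambda=\sigma(p)$, and steps 2 and 3 find a $\lambda$-optimal set.

**Definition 2.** $R$ is a *threshold relation* if there are finitely many functions $u_c,v_c:X\to\mathbb R$ and positive weights $w_c$ of sum one such that

$$R(a,b)=\sum_c w_c\,\mathbf 1[u_c(a)\ge v_c(b)]. \tag{3}$$

It is a *concordance relation* if one can take $u_c=v_c=g_c$ for every $c$.

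Taking $u_c=g_c+q_c$ and $v_c=g_c$ models an indifference threshold $q_c$. Averaging over thresholds gives the graded concordance indices of Electre III with constant thresholds and no veto.

For a concordance relation, $d=1-R$ satisfies

$$d(a,a)=0,\qquad d(a,e)\le d(a,b)+d(b,e),\qquad d(a,b)+d(b,a)\le1, \tag{4}$$

as one checks criterion by criterion. The second property is the L-transitivity of $R$.

**Definition 3.** A *fractional $\lambda$-cover* of $B\subseteq X$ is a function $y:X\to\mathbb R_+$ such that $y(N(b))\ge1$ for all $b\in B$, where $N(b)=\{a:R(a,b)\ge\lambda\}$. Its *mass* is $y(X)$.

Fractional covers of $X$ form the linear relaxation of step 2 of [1]. To round them, we use the following fact. Suppose that $a$ absorbs both $b$ and $b'$, and that $a'$ also absorbs $b$. Then, on average, $a'$ compares well with $b'$.

**Proposition 1.** *Let $R$ be a threshold relation, and let $(a,b)$ be a random pair of alternatives with $\mathbb E\,R(a,b)\ge\lambda$. Given $(a,b)$, draw independently $a'$ from the law of $a$ given $b$, and $b'$ from the law of $b$ given $a$. Then*

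$$\mathbb E\,R(a',b')\ \ge\ \frac{4\lambda-2}{3}.$$

**Proof.** It suffices to show $\mathbb E\,R(a',b')\ge(4\,\mathbb E\,R(a,b)-2)/3$. This inequality is preserved under convex combinations of relations, so we may assume $R(a,b)=\mathbf 1[u(a)\ge v(b)]$.

Let $V$ be the event $u(a)<v(b)$, and put

$$\delta=\Pr(V),\qquad \alpha=\Pr(V\mid b),\qquad\beta=\Pr(V\mid a).$$

Let $H$ be the event that $u(a')\ge v(b)$ and $u(a)\ge v(b')$. By conditional independence,

$$\Pr(H)=\mathbb E[(1-\alpha)(1-\beta)]=1-2\delta+\mathbb E[\alpha\beta]. \tag{5}$$

If $H$ holds and $R(a',b')=0$, then $v(b)\le u(a')<v(b')\le u(a)$. Hence this case has probability at most $\mathbb E[qs]\le(\mathbb E q^2+\mathbb E s^2)/2$, where

$$q=\Pr\big(v(b)\le u(a')<u(a)\mid a,b\big),\qquad s=\Pr\big(v(b)<v(b')\le u(a)\mid a,b\big).$$

Take three independent copies of $a$ given $b$. Then $\mathbb E q^2$ is the probability that all three have $u$-value at least $v(b)$ and that the first has strictly the largest value. By symmetry, $\mathbb E q^2\le\mathbb E(1-\alpha)^3/3$. Using three copies of $b$ given $a$, and the strictly smallest $v$-value, we likewise get $\mathbb E s^2\le\mathbb E(1-\beta)^3/3$. Therefore

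$$\mathbb E\,R(a',b')\ \ge\ \Pr(H)-\tfrac16\,\mathbb E\big[(1-\alpha)^3+(1-\beta)^3\big]. \tag{6}$$

For $\alpha,\beta\in[0,1]$ we have

$$2+6\alpha\beta-(3\alpha-\alpha^2+3\beta-\beta^2)=(1-\alpha-\beta)(2-\alpha-\beta)+4\alpha\beta\ \ge 0. \tag{7}$$

This is clear if $\alpha+\beta\le1$. Otherwise it follows from $(\alpha+\beta-1)(2-\alpha-\beta)\le\alpha+\beta-1\le\alpha\beta$.

Moreover, $\mathbb E\,\alpha^{j+1}=\mathbb E[\mathbf 1_V\alpha^j]$ for $j\ge 0$, and similarly for $\beta$. So

$$\begin{aligned}\mathbb E\big[(1-\alpha)^3+(1-\beta)^3\big]&=2-6\delta+\mathbb E\big[\mathbf 1_V(3\alpha-\alpha^2+3\beta-\beta^2)\big]\\&\le 2-4\delta+6\,\mathbb E[\alpha\beta]\qquad\text{by (7).}\end{aligned}$$

Substituting this and (5) into (6) gives $\mathbb E\,R(a',b')\ge 2/3-4\delta/3$, as required. $\square$

## 3 Rounding and choice rule

### 3.1 Lotteries over alternatives

Let $y$ be a fractional $\lambda$-cover of a nonempty set $B$. For $b\in B$, let $\nu_b$ be the probability distribution obtained by restricting $y$ to $N(b)$ and normalizing. Since $y(N(b))\ge1$, we have $\nu_b\le y$.

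We attach a lottery $\kappa_a$ to each alternative $a$, to stand in for it. The important point is that $\kappa_a$ does not depend on the alternative $b$ to be absorbed.

**Proposition 2.** *For a threshold relation, one can compute in polynomial time probability distributions $\kappa_a\le y$, $a\in X$, such that*

$$\sum_{a}\nu_b(a)\,R(\kappa_a,b)\ \ge\ \frac{4\lambda-2}{3}\qquad\text{for all } b\in B. \tag{8}$$

**Proof.** The conditions form a linear program in the variables $\kappa_a(a')$, so only feasibility needs proof. By the minimax theorem, it is enough to satisfy the $\mu$-average of (8) for each distribution $\mu$ on $B$.

Draw $b$ from $\mu$ and then $a$ from $\nu_b$, so that $R(a,b)\ge\lambda$. Put

$$\kappa_a=\sum_b\Pr(b\mid a)\,\nu_b,$$

taking any $\nu_b$ if $a$ has probability zero. Then $\kappa_a\le y$. In the experiment of Proposition 1, the pair $(a,b')$ has the same law as $(a,b)$, and $a'$ has law $\kappa_a$ given $(a,b')$. The $\mu$-average of the left side of (8) is thus $\mathbb E\,R(a',b')$, and Proposition 1 applies. $\square$

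A small sample can replace a lottery against all opponents at once, because each criterion involves only nested sets. This idea is due to [8]. We need a version in which one sample, drawn from $y$, may serve any lottery below $y$.

**Proposition 3.** *Let $R$ be a threshold relation, $\kappa\le y$ a probability distribution, $M>0$, and $\tau=1/J$ for a positive integer $J$. Let $S$ be a random set for which the events $a\in S$ are pairwise independent, with probabilities $\theta_a\ge\min(1,My(a))$. With probability at least $1-1/(\tau^3M)$,*

$$R(S,b)\ge R(\kappa,b)-3\tau\qquad\text{for all } b\in X. \tag{9}$$

**Proof.** Put $W(a)=\kappa(a)\mathbf 1[a\in S]/\theta_a$, and $W(a)=0$ if $\kappa(a)=0$. Then $W(a)$ has mean $\kappa(a)$. Its variance is at most $\kappa(a)/M$, since either $\theta_a=1$ or $\theta_a\ge M\kappa(a)$. By pairwise independence, $W(I)$ has variance at most $1/M$ for every $I\subseteq X$.

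For $1\le j\le J$, let $I_{c,j}$ be the smallest upper level set of $u_c$ with $\kappa(I_{c,j})\ge j\tau$. Define

$$Z_c=\max_j|W(I_{c,j})-\kappa(I_{c,j})|,\qquad Z=\sum_cw_cZ_c.$$

We have $\mathbb E Z_c^2\le J/M$, hence $\mathbb E Z^2\le J/M$ by convexity. So $\Pr(Z>\tau)\le1/(\tau^3M)$.

Let $I$ be any upper level set of $u_c$, and let $j=\lfloor\kappa(I)/\tau\rfloor$. Either $j=0$ or $I\supseteq I_{c,j}$. In both cases $W(I)\ge\kappa(I)-\tau-Z_c$. By (3),

$$\sum_aW(a)R(a,b)\ge R(\kappa,b)-\tau-Z\qquad\text{for all } b.$$

Each $I_{c,J}$ contains the support of $\kappa$, so $W(X)\le1+Z$. Consequently,

$$\sum_aW(a)R(a,b)\le W(X)\,R(S,b)\le R(S,b)+Z.$$

The last two inequalities give (9) whenever $Z\le\tau$. $\square$

### 3.2 Rounding the covering model

**Proposition 4.** *Fix $\tau=1/J$ for a positive integer $J$. Given a threshold relation and a fractional $\lambda$-cover of mass $k$ of a nonempty set $B$, a deterministic polynomial algorithm finds $S\subseteq X$ with*

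$$|S|\le\frac{20\,k}{\tau^4},\qquad R(S,B)\ge\frac{4\lambda-2}{3}-4\tau.$$

**Proof.** Let $y$ be the cover, and note that $k\ge1$. Put $M=4/\tau^4$ and compute the lotteries $\kappa_a$ of Proposition 2.

Write $X=\{a_1,\dots,a_n\}$ and choose a prime $P$ with $n<P\le2n$. For $(s,t)$ uniform in $\{0,\dots,P-1\}^2$, let

$$S_1=\big\{a_i:\ ((s+ti)\bmod P)<\lceil P\min(1,My(a_i))\rceil\big\}.$$

This set satisfies the hypothesis of Proposition 3, and $\mathbb E|S_1|\le Mk+1\le(M+1)k$. Let $D$ be the set of alternatives $a$ for which (9) fails with $S=S_1$ and $\kappa=\kappa_a$. Proposition 3 gives $\mathbb E\,y(D)\le\tau k/4$.

The nonnegative variable $|S_1|/((M+1)k)+4y(D)/(\tau k)$ thus has mean at most 2. Hence some pair $(s,t)$ gives

$$|S_1|\le2(M+1)k,\qquad y(D)\le\tau k/2. \tag{10}$$

Since $D$ can be computed from $R$, we find such a pair by trying all $P^2$ of them.

If $b\in B$ satisfies $\nu_b(D)\le\tau$, then by (8) and (9),

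$$R(S_1,b)\ \ge\ \sum_{a\notin D}\nu_b(a)\big(R(\kappa_a,b)-3\tau\big)\ \ge\ \frac{4\lambda-2}{3}-4\tau.$$

Every other $b\in B$ has $y(N(b)\cap D)>\tau$. These remaining alternatives therefore admit the fractional $\lambda$-cover $y\mathbf 1_D/\tau$, whose mass is at most $k/2$ by (10).

We repeat the construction on them with this new cover, and so on. No alternative remains once the mass is below 1, so there are at most $1+\log_2k$ rounds. The union $S$ of the sets obtained has size at most $4(M+1)k\le20k/\tau^4$. $\square$

**Remark 1.** Sampling and then recursing on a geometrically shrinking remainder follows the iterated rounding of Jiang, Munagala and Wang [11] for stable committees. Alon, Hanneke, Moran and Waknine [2] round fractional covers with a small margin in the symmetric setting of Hamming balls. For concordance relations a small margin cannot suffice, as Proposition 8 will show.

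### 3.3 Solving under the size constraint

From now on $R$ is a concordance relation, $\tau=1/20000$ and $\eta=4\tau=1/5000$. We remove the constant factor of Proposition 4 by adapting two devices of [13]: capturing optimal centers, and repeated greedy covering. In [13] the number of greedy rounds grows like $\log^*n$. Here three rounds are enough.

We use the following form of the classical greedy bound. Suppose that a set $U$ has a fractional cover of mass at most $h$, and that $|U|\le\gamma h$ with $\gamma\ge1$. Then the greedy algorithm covers $U$, at the same level, with at most

$$h(1+\ln\gamma) \tag{11}$$

alternatives. Indeed, when $m$ elements remain, the next choice covers at least $\max(1,m/h)$ of them. It thus lowers $\int_0^m\min(1,h/t)\,dt$ by at least 1, and this integral is initially at most (11).

**Proposition 5.** *Let $R$ be a concordance relation and $0.98\le\lambda\le1$. A deterministic polynomial algorithm finds a set $A$, no larger than a $\lambda$-optimal set, with*

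$$score(A)\ge\frac23-\frac{25}3(1-\lambda)-\eta.$$

**Proof.** Put $\delta=1-\lambda$ and fix a $\lambda$-optimal set $O$, which is used only in the analysis. Let $d(A,b)=\min_{a\in A}d(a,b)$, with $d(\emptyset,b)=\infty$. Say that $A$ *covers $U$ within $r$* if $d(A,b)\le r$ for all $b\in U$. Let $N_t(b)=\{a:d(a,b)\le t\delta\}$.

Call $b$ *$t$-simple* if some set of at most $t$ alternatives covers $N_t(b)$ within $\delta$. By (4), $O\cap N_t(b)$ covers $N_{t-1}(b)$ within $\delta$. Hence

$$|O\cap N_t(b)|\ge t\qquad\text{if } t=1\text{, or if } t\ge 2 \text{ and } b\text{ is not }(t-1)\text{-simple}. \tag{12}$$

*Phase 1.* Start with $A_0=\emptyset$. Call $b$ *free* if $d(A_0,b)>5\delta$, and call $o\in O$ *captured* if $d(A_0,o)\le\delta$. By (4), if $b$ is free then $N_4(b)$ contains no captured element.

While some free $b$ is $t$-simple for a $t\in\{1,2,3\}$, take the least such $t$ for this $b$, and add to $A_0$ at most $t$ alternatives covering $N_t(b)$ within $\delta$. They are found by enumeration. Each iteration makes $b$ non-free, so there are at most $n$ iterations. By (12), each iteration captures at least $t$ new elements of $O$.

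At the end, let $F$ be the set of free alternatives and $k$ the number of uncaptured elements of $O$. We have

$$|A_0|+k\le|O|. \tag{13}$$

If $F=\emptyset$, return $A_0$, whose score is at least $1-5\delta$. Otherwise, giving weight 1 to each uncaptured element yields a fractional $(1-\delta)$-cover of $F$ of mass $k$. No element of $F$ is 3-simple. So, by (12), giving them weight $1/4$ yields a fractional $(1-4\delta)$-cover of $F$ of mass $k/4$.

*Phase 2.* Compute a fractional $\lambda$-cover of $F$ of minimum mass, and apply Proposition 4. This gives a set $U_0$ of size at most $3.2\cdot10^{18}k$ that covers $F$ within $1/3+4\delta/3+\eta$. Now run the greedy algorithm three times, bounding sizes by (11):

1. Cover $U_0\cap F$ within $\delta$ by a set $U_1$. Then $|U_1|\le k(1+\ln(3.2\cdot10^{18}))\le44k$.
2. Cover $U_1\cap F$ within $\delta$ by a set $U_2$. Then $|U_2|\le k(1+\ln44)\le5k$.
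3. Cover $U_2\cap F$ within $4\delta$ by a set $U_3$. Then $|U_3|\le\frac k4(1+\ln20)\le k$, since $20<e^3$.

Return $A=A_0\cup U_3$. By (13), $|A|\le|O|$.

The set $A_0$ covers $X\setminus F$ within $5\delta$. It follows successively that $A$ covers $U_2$ within $5\delta$, $U_1$ within $6\delta$, and $U_0$ within $7\delta$. Hence $A$ covers $X$ within $7\delta+1/3+4\delta/3+\eta$, which is the claim. $\square$

We can now state the polynomial counterpart of Proposition 3 of [1].

**Proposition 6 (main result).** *For concordance relations, with any number of criteria and any weights, the following can be done in deterministic polynomial time.*

*(i) Given $\lambda\in[0,1]$, find a set $A$ such that, for every $\lambda$-optimal set $A^*$,*

$$|A|\le|A^*|,\qquad score(A)\ge\max\Big\{0.51\,\lambda,\ \frac23-\frac{25}3(1-\lambda)-\eta\Big\},\qquad\Sigma_R(A)\ge0.49\,\Sigma_R(A^*).$$

*(ii) Given $p\in\{1,\dots,n\}$, find a set $A$ satisfying (2).*

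**Proof.** (i) Some set $S_0$ of size at most $K=8/\tau^3$ has score at least $1/2-\eta$. This is the theorem of [5, 8], and we recall the argument of [8]. By (4), $\sum_{a,b}\mu(a)\mu(b)R(a,b)\ge1/2$ for every distribution $\mu$. The minimax theorem then gives $\kappa$ with $R(\kappa,b)\ge1/2$ for all $b$. Apply Proposition 3 with $y=\kappa$, $M=4/\tau^3$ and $\theta_a=\min(1,M\kappa(a))$. Inequality (9) fails with probability at most $1/4$, and $|S|>K$ has probability at most $1/2$. So $S_0$ exists.

Enumerate all nonempty sets of size at most $K$. If one has score at least $\lambda$, the enumeration finds a $\lambda$-optimal set, and this set satisfies all three bounds. Otherwise $|A^*|>K$, and there are two cases.

- If $\lambda\le0.98$, return a set $S_0$ as above, which the enumeration also finds.
- If $\lambda>0.98$, return the set of Proposition 5.

In both cases $|A|\le|A^*|$. The two terms of the maximum are increasing in $\lambda$, and both equal $0.4998=1/2-\eta$ at $\lambda=0.98$. The second has the larger slope. This proves the score bound in both cases, and also shows $score(A)\ge0.4998$. Finally,

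$$\Sigma_R(A)\ge0.4998\,(n-|A|)\ge0.4998\,(n-|A^*|)\ge0.49\,\Sigma_R(A^*).$$

(ii) Run (i) for each entry $\lambda$ of the matrix $R$. Among the outputs of size at most $p$, keep one of highest score. The value $\sigma(p)$ is an entry of $R$, and its output satisfies (2). $\square$

**Remark 2.** Proposition 5 of [1] shows that $C_p$ selects no Pareto-dominated alternative. We can ensure this too, by replacing each dominated member of $A$ with a non-dominated alternative that dominates it. The size does not increase and no value $R(A,b)$ decreases. Since $\Sigma_R(A)=\sum_{b\in X}R(A,b)-|A|$, all the bounds remain valid.

## 4 On the limits of the guarantees

### 4.1 Comparison with general location models

An algorithm has *ratio* $\rho$ if it always returns at most $p$ alternatives with score at least $\rho\,\sigma(p)$. The first part of the next proposition shows that the hardness met in [1] belongs to the rule itself. The second shows that properties (4) alone do not allow one to pass one half.

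**Proposition 7.**

*(i) Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm has a fixed ratio $\rho>2/3$ on concordance relations with four equally weighted criteria.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$, no polynomial algorithm has a fixed ratio $\rho>1/2$ on all valued relations satisfying (4).*

**Proof.** (i) It is NP-complete to decide whether a bipartite graph has an edge dominating set of size at most $p$, that is, a set of edges meeting every edge [15]. Number the vertices on each side. Take the edges $(i,j)$ as alternatives, with the four criteria $i,-i,j,-j$.

For distinct edges, $R$ equals $3/4$ if they share an endpoint and $1/2$ otherwise. So $\sigma(p)\ge3/4$ if the required set exists, and $\sigma(p)=1/2$ if it does not. A ratio above $2/3$ separates these cases.

(ii) Under the stated assumption, asymmetric $p$-center cannot be approximated within $\log^*n-O(1)$, and hence not within a constant [10]. Choose a constant $h\ge1$ with $\rho(1-1/(2h))>1/2$.

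Let $D$ be an asymmetric distance with optimal radius $r$. The case $r=0$ is easily solved, so assume $r>0$. We may treat $r$ as known, by trying all entries of $D$. The relation

$$R=1-\tfrac12\min\big(1,\ D/(hr)\big)$$

satisfies (4), and $\sigma(p)\ge1-1/(2h)$. An algorithm of ratio $\rho$ returns a set of score above $1/2$, hence of radius below $hr$. This would be an $h$-approximation. $\square$

### 4.2 Optimality of the level $2/3$ in the rounding

For $\lambda=1$, Proposition 4 reaches every level below $2/3$ with a constant factor in size. We show that no level above $2/3$ can be reached in this way. Unbounded integrality gaps for covering by dominance follow from Pach and Tardos [12]. The point here is the exact level.

The proof combines two standard tools. One is the small discrepancy of a random function on cylinder intersections, in the sense of [4]. The other is lexicographic ordering of two consecutive levels of the Boolean lattice, a poset familiar in dimension theory [7].

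**Proposition 8.** *For every $C>0$ there are a concordance relation, a nonempty set $B\subseteq X$ and a fractional $1$-cover of $B$ of mass $k$, such that every $S\subseteq X$ with $R(S,B)>2/3$ has $|S|>Ck$.*

**Proof.** Take an integer $s\ge8C$, and put $r=4s$ and $\varepsilon=1/(4r4^r)$. In the grid $\Omega=\{1,\dots,N\}^r$, an *$i$-line* is obtained by fixing all coordinates except the $i$th. There are $L=rN^{r-1}$ lines in all.

*A family of lines.* Form a family $\Lambda$ by keeping each line independently with probability $1/2$. Let $h_i(x)=1$ if the $i$-line through $x$ is not in $\Lambda$, and $h_i(x)=0$ otherwise. For large $N$, we can choose $\Lambda$ so that

$$\Big|\,N^{-r}\sum_{x\in\Omega}\big(h_i(x)-\tfrac12\big)\prod_{j\ne i}\mathbf 1[x\in T_j]\,\Big|\le\varepsilon \tag{14}$$

for every $i$ and all sets $T_j$, $j\ne i$, such that $T_j$ is a union of $j$-lines.

To see this, it suffices to bound the average on each slice where $x_i$ is fixed. The function $h_i$ is the same on all these slices, and takes $N^{r-1}$ independent values there. The sets $T_j$ have at most $2^{(r-1)N^{r-2}}$ joint traces on a slice. By Hoeffding's inequality, each trace violates the bound with probability at most $2\exp(-2\varepsilon^2N^{r-1})$. A union bound over traces and over $i$ proves the claim.

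*Covering by lines is expensive.* Let $B$ be the set of points lying on at least $s$ lines of $\Lambda$. We show that any $S\subseteq\Lambda$ with $|S|\le L/8$ misses a point of $B$.

Taking all $T_j=\Omega$ in (14) gives $|\Lambda|\ge3L/8$. So $U=\Lambda\setminus S$ has at least $L/4$ lines, and a uniform point lies on at least $r/4=s$ of them on average. That number is an integer at most $r$, so it is at least $s$ with probability at least $1/r$. Hence there is a set $I$ of $s$ directions such that a proportion at least $1/(r2^r)$ of the points have their $i$-line in $U$ for every $i\in I$.

Impose on these points the further conditions $h_i(x)=1$, $i\notin I$, one at a time. By (14), each condition changes a proportion $z$ into at least $z/2-\varepsilon$. The final proportion is at least $1/(r4^r)-2\varepsilon>0$. A surviving point lies on exactly $s$ lines of $\Lambda$, none of them in $S$, as required.

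*The relation.* Let $X=\Lambda\cup B$ and $E=\{1,\dots,r\}\times\{1,\dots,N\}$. Identify a point $x$ with the $r$-element subset $\{(i,x_i):1\le i\le r\}$ of $E$. Identify a line with the $(r-1)$-element subset given by its fixed coordinates.

For each ordering $e_1,e_2,\dots$ of $E$, introduce the criterion $g(a)=-\sum_{t:\,e_t\in a}2^{-t}$, and give all criteria equal weight. For $a\ne b$, we have $g(a)\ge g(b)$ exactly when the first element of $a\triangle b$ belongs to $b$. Thus

$$R(a,b)=\frac{|b\setminus a|}{|a\triangle b|}.$$

Let $b\in B$ and $a\neq b$. There are three cases.

- If $a$ is a line through $b$, then $R(a,b)=1$.
- If $a$ is another line, then $j=|a\setminus b|\ge1$ and $R(a,b)=(j+1)/(2j+1)\le2/3$.
- If $a$ is a point, then $R(a,b)=1/2$.

Weight $1/s$ on each line of $\Lambda$ is therefore a fractional 1-cover of $B$, of mass $k\le L/s$.

If $R(S,B)>2/3$, every point of $B$ belongs to $S$ or lies on a line of $S$. Replace each point of $S$ by a line of $\Lambda$ through it. This covers $B$ with at most $|S|$ lines of $\Lambda$. Hence $|S|>L/8\ge Ck$. $\square$

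## 5 Conclusion

For concordance relations without thresholds or vetoes, the three NP-hard steps of [1] have a polynomial counterpart that keeps the size constraint and attains $0.51$ of the optimal score. The gain over one half comes from the ordinal structure of the criteria, through Proposition 1. With indifference thresholds, the rounding of Proposition 4 still applies, at the price of a constant factor in size.

Several questions remain. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio for concordance relations lies between $0.51$ and $2/3$, and we have not determined it. Proposition 8 concerns the absorption of a prescribed subset $B$. It leaves open whether a score above $2/3$ can be guaranteed, uniformly in $p$, when all of $X$ is to be absorbed and $\sigma(p)$ is close to 1. Finally, practical use would require a replacement for the enumeration in Proposition 6.
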